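# Minimum Description Length codes of ordinal models obey Zipf's law

Claude

*Autonomous unpublished manuscript*

## Abstract

Cubero, Marsili and Roudi conjectured that broad frequency distributions result from efficient coding. We prove a strong form of this conjecture for *ordinal models*, which specify only the possible rankings of $S$ outcomes by probability. Draw a sample of size $N$ from the Normalized Maximum Likelihood code of such a model, and let $L\sim\log(S/N^{1/3})$. Assume that $S\gg N^{1/3}$, that $\log S\ll N^{1/4}$, and that the logarithm of the number of rankings is $o((N/L)^{1/3})$. Then, with probability tending to one, the $r$-th most frequent outcome occurs $(1+o(1))N/(Lr)$ times, simultaneously for all $(N/L)^{1/3}\ll r\ll\min\{S,N/L\}$. This is Zipf's law, with no parameter to tune.

When $S=N^{\sigma+o(1)}$ with $\sigma>1/3$, we also find the large deviations of the distribution of log-frequencies. They are governed by a Rényi entropy of order $1/3$. Biasing the code towards low resolution then produces a second order phase transition, beyond which one outcome takes a finite fraction of the sample. The exponent $1/3$ in the condition on the rankings cannot be raised.

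## 1 Introduction

In texts, city sizes and neural recordings, the frequency of an outcome is often close to inversely proportional to its rank [1, 2]. This regularity, Zipf's law, is the standard signature of statistical criticality. It has been derived from latent variables [3] and from processes that shrink an ordered state space [4]. Information theoretic derivations maximize an entropy under a constraint, such as mean word length [5, 6] or resolution [7]. The exponent is then a Lagrange multiplier, and a further argument is needed to select Zipf's value.

Cubero, Marsili and Roudi [8] proposed a test that involves no multiplier. Minimum Description Length (MDL) assigns to each model an optimal code, the Normalized Maximum Likelihood (NML). This code is a probability distribution on samples, so one can ask what its typical samples look like. They found broad frequency distributions and conjectured that efficient coding is the cause. For the Dirichlet model they obtained a frequency distribution $k^{-1/2}$ with an exponential cutoff, whereas Zipf's law corresponds to $k^{-2}$. For interacting models their evidence is numerical. This leaves open whether optimal coding by itself can generate Zipf's law.

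This paper shows that it can, and gives a sufficient condition. The model should say which outcomes are more likely than which, leave the sizes of the probabilities free, and allow not too many rankings. Within the range of alphabet sizes stated in the abstract, all such models generate the same rank plot. For alphabets of polynomial size we also determine the cost of every macroscopic departure from that plot. This yields an exactly solvable version of the localization transition described in [8].

The closest earlier work concerns the coding of sources with one known ranking. For a single observation, codes with weights close to $1/r$ go back to Elias and Ryabko [9, 10], and the NML for $N=1$ is exactly proportional to $1/r$. That fact does not determine the frequencies inside one large sample, since a mixture of narrow distributions can have a $1/r$ marginal. For large $N$, the literature bounds the redundancy of this class [11, 12, 13]. Our subject is the samples that the optimal code generates. The main tool is the classical correspondence between concave majorants and cycles of permutations, due to Sparre Andersen and Spitzer [14, 15]. Its Poisson form is developed by Abramson and Pitman [16], and its use in monotone estimation is well established [17, 18].

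The remainder of this section defines the models and the relevant scales. Section 2.1 treats typical samples, Section 2.2 treats large deviations, and Section 2.3 treats the phase transition. Four technical steps are proved in the appendices.

### 1.1 Ordinal Models and Their Normalized Maximum Likelihood

A sample $\hat s$ consists of $N$ observations from a set $\chi$ of $S$ outcomes. We use the following notation:

- $k_s$ is the number of occurrences of $s$, and $k_{(1)}\ge k_{(2)}\ge\cdots$ are the sorted frequencies;
- $m_k$ is the number of outcomes seen exactly $k$ times, and $M_k=\sum_{j\ge k}m_j$;
- $\hat H[s]=-\sum_s(k_s/N)\log(k_s/N)$ is the *resolution*.

Logarithms are natural. An event is *symmetric* if it depends only on the sorted frequencies.

A model $\mathcal M$ is a nonempty set of distributions on $\chi$. Write $p(\hat s)=\prod_s p_s^{k_s}$. The code with the smallest worst-case regret is the NML [19],

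$$
\bar P(\hat s)=e^{-\bar{\mathcal R}}\sup_{p\in\mathcal M}p(\hat s),\qquad 
\bar{\mathcal R}=\log\sum_{\hat s}\sup_{p\in\mathcal M}p(\hat s),
$$

and $\bar{\mathcal R}$ is the *parametric complexity*.

A *ranking* is a bijection $\pi:\{1,\dots,S\}\to\chi$. A nonempty set $\Pi$ of rankings defines the *ordinal model*

$$
\mathcal M_\Pi=\{p:\ p_{\pi(1)}\ge\cdots\ge p_{\pi(S)}\text{ for some }\pi\in\Pi\}.
$$

For a single ranking we write $\bar P_0$ and $\bar{\mathcal R}_0$. Every model $\mathcal M$ is contained in some $\mathcal M_\Pi$. Its *deficit* relative to $\Pi$ is

$$
\Delta=\bar{\mathcal R}_0+\log|\Pi|-\bar{\mathcal R}.
$$

Bounding a supremum over rankings by a sum gives, for every symmetric event $\mathcal A$,

$$
\bar P(\mathcal A)\le e^{\Delta}\bar P_0(\mathcal A). \tag{1}
$$

In particular $\Delta\ge0$. The deficit measures how far the complexity of a model falls below the bound set by its rankings. An ordinal model contains the whole model of a single ranking, so for $\mathcal M=\mathcal M_\Pi$,

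$$
\Delta\le\log|\Pi|,\qquad |\Pi|^{-1}\bar P_0(\mathcal A)\le\bar P(\mathcal A)\le|\Pi|\,\bar P_0(\mathcal A). \tag{2}
$$

### 1.2 Scales and the Limiting Rank Plot

Both $S$ and the model may depend on $N$. Throughout, we assume

$$
N\to\infty,\qquad S/N^{1/3}\to\infty,\qquad \log S=o(N^{1/4}). \tag{3}
$$

Define $B>1$ and $L$ by

$$
L=\log(1+S/B),\qquad B^2(B-1)L=N. \tag{4}
$$

The solution is unique because $B^2(B-1)\log(1+S/B)$ increases with $B$. Since $L\le\log(1+S)$, we have $B\gg N^{1/4}$. Also $S/B\to\infty$, since a bounded ratio would force $S^3=O(N)$. Hence

$$
L\sim\log(S/N^{1/3})\to\infty,\qquad B^3\sim N/L,\qquad \log(SN)=o(B). \tag{5}
$$

Let $G$ be a standard Gaussian variable, and let $\Gamma_1<\Gamma_2<\cdots$ be the points of an independent Poisson process of rate one. Put $h_t(x)=\sum_{1\le\ell<x}e^{-t\ell}$, where $\ell$ runs over integers. The limiting rank plot will be

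$$
\Phi(k)=B\;\mathbb E\,h_{B/S}\!\left(B^2G^2/\Gamma_k\right). \tag{6}
$$

We have $x-t^{1/2}x^{3/2}-1\le xe^{-tx}-1\le h_t(x)\le x$. For $k\ge2$, we also have $\mathbb E\,\Gamma_k^{-1}=1/(k-1)$ and $\mathbb E\,\Gamma_k^{-3/2}=O(k^{-3/2})$. Therefore

$$
\Phi(k)=\frac{B^3}{k-1}\left[1+O\!\left(\frac{k}{B^2}\right)+O\!\left(\sqrt{\frac{B^3}{kS}}\right)\right]. \tag{7}
$$

Thus $\Phi$ follows Zipf's law between the frequencies $B^3/S$ and $B^2$. Formula (6) also describes the crossovers at both ends.

## 2 Results

### 2.1 NML Codes of Ordinal Models Generate Zipf's Law

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Assume (3) and fix $\varepsilon\in(0,1)$. For all large $N$, every model with deficit $\Delta$, and every set $\mathcal K$ of $J\ge1$ integers $k\ge2$, each at least twice the previous one,*

$$
\bar P\left\{\frac1J\sum_{k\in\mathcal K}\frac{k\,|M_k-\Phi(k)|}{B^3}>\varepsilon\right\}\le e^{\Delta-c\varepsilon^2JB}. \tag{8}
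$$

*Suppose that $\Delta=o(B)$, as holds for every ordinal model with $\log|\Pi|=o(B)$. Then, in probability and uniformly in the stated ranges,*

$$
M_k\sim\frac{N}{L(k-1)}\qquad\text{for } k\ge2,\quad B^3/S\ll k\ll B^2, \tag{9}
$$

$$
k_{(r)}\sim\frac{N}{Lr}\qquad\text{for } B\ll r\ll\min\{S,B^3\}. \tag{10}
$$

*If also $S\gg B^3$, then $m_k\sim N/[Lk(k-1)]$ in probability for each fixed $k\ge2$.*

Here a range $x\ll r\ll y$ means $\Omega x\le r\le y/\Omega$ for any given sequence $\Omega\to\infty$.

Inequality (8) applies to all models. A model whose typical samples miss $\Phi$ by a fixed multiple of $B^3/k$ in $J$ octaves must have a deficit of order at least $JB$. By (1), it suffices to prove (8) for a single ranking.

#### 2.1.1 A Single Ranking

Let $a_w=w^we^{-w}/w!$, with $a_0=1$. This sequence is decreasing, and $a_w\sim(2\pi w)^{-1/2}$. The standard identity for the tree function [20] reads

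$$
\mathcal N(z):=\sum_{w\ge0}a_we^{-zw}=\frac1{1-T},\qquad z=T-1-\log T,\quad 0<T<1.
$$

It implies $\mathcal N'=-\mathcal N^2(\mathcal N-1)$, and $\mathcal N(z)\sim(2z)^{-1/2}$ as $z\to0$. From now on we fix $z$ by $\mathcal N(z)=B$, so that $z=1/(2B^2)+O(B^{-3})$.

Let $w$ have the law $q(w)=a_we^{-zw}/B$, and put $V=w/B^2$. This is the law of a single frequency in the Dirichlet code of [8]. It satisfies

$$
\mathbb E\,w=B(B-1),\qquad \mathbb E\,e^{\theta V}=\frac{\mathcal N(z-\theta/B^2)}{B}\longrightarrow(1-2\theta)^{-1/2}\quad(\theta<\tfrac12). \tag{11}
$$

In particular, $V$ converges in law to $G^2$.

A *block* of length $\ell\ge1$ and load $w\ge0$ consists of $\ell$ cells, into which $w$ observations are thrown independently and uniformly. For $t>0$, the *gas* $\mathbb P_t$ contains independent Poisson numbers $n_{\ell w}$ of such blocks, with means

$$
\nu_{\ell w}=\frac{e^{-t\ell}}{\ell}\,a_we^{-zw}.
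$$

The total intensity is $BL_t$, where $L_t=-\log(1-e^{-t})$. Let $X$ be the total length and $Y$ the total load. We regard cells as outcomes and their occupancies as frequencies.

**Lemma 1.** *For every $t>0$ and every symmetric event $\mathcal A$,*

$$
\mathbb P_t\{\mathcal A,\ X=S,\ Y=N\}=a_N\,e^{\bar{\mathcal R}_0-tS-zN-BL_t}\,\bar P_0(\mathcal A). \tag{12}
$$

*In particular, $\bar P_0(\mathcal A)=\mathbb P_t\{\mathcal A\mid X=S,\,Y=N\}$.*

*Proof.* Label the outcomes by their rank. For $x\in\mathbb R^S$, let $\lambda_i(x)$ be the slope on $(i-1,i)$ of the least concave majorant of the points $(j,x_1+\dots+x_j)$, $0\le j\le S$. For a frequency vector $\mathbf k$, the monotone maximum likelihood estimator is $\lambda(\mathbf k)/N$ [17, 18]. Since $\sum_i\lambda_i(\mathbf k)=N$, the probability of $\mathbf k$ under $\bar P_0$ is $e^{-\bar{\mathcal R}_0}\Psi(\mathbf k)/a_N$, where

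$$
\Psi(\mathbf k)=\prod_i\operatorname{Poi}(k_i;\lambda_i(\mathbf k)),\qquad \operatorname{Poi}(k;\lambda)=e^{-\lambda}\lambda^k/k!.
$$

We recall the classical counting argument [15, 16]. Suppose that the means of $x$ over distinct nonempty sets of indices are distinct, and fix a partition $\mathcal C$ of the indices. A rearrangement of $x$ has the parts of $\mathcal C$ as the faces of its majorant exactly when two conditions hold. The parts must appear consecutively in order of decreasing mean, and within each part the partial sums must stay below the chord. Exactly one cyclic shift of any ordering of a part meets the second condition, namely the one starting at the point highest above the chord.

So there are $\prod_{C\in\mathcal C}(|C|-1)!$ such rearrangements. In each of them, the slope attached to $i\in C$ is the mean of $x$ over $C$. Slopes are continuous in $x$, so we may let $x\to\mathbf k$. With $w_C=\sum_{i\in C}k_i$, summing over all permutations $\tau$ gives

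$$
\sum_\tau\Psi(\mathbf k\circ\tau)=\sum_{\mathcal C}\prod_{C\in\mathcal C}(|C|-1)!\prod_{i\in C}\operatorname{Poi}\!\left(k_i;\frac{w_C}{|C|}\right).
$$

The innermost product is $a_{w_C}$ times the uniform multinomial probability of $(k_i)_{i\in C}$.

Now sum over $\mathbf k\in\mathcal A$ and divide by $S!$. The left side becomes $\sum_{\mathbf k\in\mathcal A}\Psi(\mathbf k)$. On the right, there are $S!/\prod_{\ell,w}(\ell!^{\,n_{\ell w}}n_{\ell w}!)$ ways to choose a partition and its loads with $n_{\ell w}$ parts of type $(\ell,w)$. Each collection of blocks with $X=S$ and $Y=N$ therefore receives the weight

$$
\prod_{\ell,w}\frac{(a_w/\ell)^{n_{\ell w}}}{n_{\ell w}!}, \tag{13}
$$

multiplied by the probability that its occupancies lie in $\mathcal A$. The probability of the same collection in the gas is (13) times $e^{-tS-zN-BL_t}$. ∎

The next lemma, proved in Appendix A, shows that the conditioning costs little.

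**Lemma 2.** *There is a choice $t\sim B/S$ for which $\mathbb P_t\{X=S,\,Y=N\}=e^{-o(B)}$. Moreover, $\bar{\mathcal R}_0=\frac32BL+B+o(B)$.*

#### 2.1.2 The Rank Plot

*Proof of Theorem 1.* Take $t$ from Lemma 2. Let $f_k$ be the number of cells in a block that hold at least $k$ observations, so that $M_k$ is the sum of $f_k$ over blocks. For $w\ge k$, the ratio $\Gamma_k/\Gamma_{w+1}$ is distributed as the $k$-th smallest of $w$ independent uniform variables. Thus

$$
\mathbb E[f_k\mid\ell,w]=\ell\,\Pr\{\operatorname{Bin}(w,1/\ell)\ge k\}=\ell\,\Pr\{\ell<\Gamma_{w+1}/\Gamma_k\}.
$$

All three terms vanish when $w<k$. The factor $\ell$ cancels the factor $1/\ell$ in the intensity of the gas. For fixed $w$, this leaves

$$
\sum_{\ell\ge1}\frac{e^{-t\ell}}{\ell}\,\mathbb E[f_k\mid\ell,w]=\mathbb E\,h_t\!\left(\frac{\Gamma_{w+1}}{\Gamma_k}\right)\le\frac{w}{k-1}, \tag{14}
$$

because $\mathbb E[\Gamma_{w+1}/\Gamma_k]=w/(k-1)$ for $w\ge k$. This cancellation is the source of Zipf's exponent. In Appendix B we average over $w$ and obtain

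$$
\sup_{k\ge2}\ k\,|\mathbb E_tM_k-\Phi(k)|=o(B^3). \tag{15}
$$

To control the fluctuations, fix signs $\varsigma_k=\pm1$. Assign to each block the numbers

$$
y=B^{-2}\sum_{k\in\mathcal K}\varsigma_k\,kf_k,\qquad \bar y=B^{-2}\sum_{k\in\mathcal K}kf_k.
$$

The elements of $\mathcal K$ that do not exceed $j$ sum to at most $2j$. Hence $|y|\le\bar y\le2V$, and for $0<\theta\le1/8$,

$$
e^{\theta y}-1-\theta y\le\tfrac12\theta^2\bar y^2e^{\theta\bar y}\le\theta^2\,\bar y\,Ve^{V/4}.
$$

By (14), $\sum_\ell\ell^{-1}e^{-t\ell}\,\mathbb E[\bar y\mid\ell,w]\le2JV$. Let $Z$ be the sum of $y$ over the gas. The exponential formula for Poisson processes gives

$$
\log\mathbb E_t\,e^{\theta(Z-\mathbb E_tZ)}\le2\theta^2JB\;\mathbb E[V^2e^{V/4}]\le C_0\theta^2JB
$$

for large $N$, where $C_0\ge2$ is an absolute constant by (11). Taking $\theta=\varepsilon/(4C_0)$ yields

$$
\mathbb P_t\{Z-\mathbb E_tZ>\varepsilon JB/2\}\le e^{-\varepsilon^2JB/(16C_0)}.
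$$

By (15), for large $N$ the event in (8) implies this deviation for one of the $2^J$ choices of signs. By Lemmas 1 and 2, passing to $\bar P_0$ costs a factor $e^{o(B)}$. Together with (1), this proves (8) with $c=1/(32C_0)$.

Now let $\Delta=o(B)$. Apply (8) with $J=1$ and take a union bound over $2\le k\le N$. Since $\log N=o(B)$, the maximum of $k|M_k-\Phi(k)|/B^3$ over these $k$ tends to zero in probability. With (7), this gives (9). The claim on $m_k=M_k-M_{k+1}$ follows.

Finally, let $r$ be in the range of (10), and put $k_\pm=\lceil(1\pm\eta)B^3/r\rceil$ for a fixed $\eta\in(0,1)$. Both integers tend to infinity and lie in a range of the form (9). With probability tending to one, $M_{k_+}<r\le M_{k_-}$ for all these $r$. This means $k_-\le k_{(r)}<k_+$, which proves (10). ∎

#### 2.1.3 Spin Models and Restricted Boltzmann Machines

The spin models of [8] have natural ordinal versions. Given energies $E_\theta(s)$ on $n$ spins, with $\theta\in\mathbb R^d$, replace the Gibbs weight $e^{-E_\theta(s)}$ by an unknown nonincreasing function of $E_\theta(s)$. Formally, let $\Pi$ consist of the rankings by increasing energy, for those $\theta$ that give distinct energies to all $S=2^n$ configurations.

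For independent spins and for the Sherrington–Kirkpatrick model, $E_\theta$ is linear in $\theta$. The rankings correspond to the regions cut out by at most $\binom S2$ hyperplanes in $\mathbb R^d$, so $|\Pi|\le S^{2d}$.

For a restricted Boltzmann machine, $e^{-E_\theta(s)}$ is the unnormalized marginal of the visible units. It is a polynomial of degree at most $d$ in the $d$ exponentiated parameters. By Warren's theorem [21], $h\ge d$ polynomials of degree at most $D$ in $d$ variables have at most $(4eDh/d)^d$ strict sign patterns. Hence $|\Pi|\le(4eS^2)^d$ when $d\le S^2$.

In all three cases $\log|\Pi|=O(nd)$, while $B\ge(N/n)^{1/3}$ for $n\ge2$. This proves the following.

**Corollary 1.** *The ordinal versions of these three models obey (9) and (10) whenever $n^4d^3\ll N\ll8^n$.*

### 2.2 Large Deviations Are Governed by a Rényi Entropy

In this section and the next, we assume

$$
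\frac{\log S}{\log N}\longrightarrow\sigma\in(\tfrac13,\infty). \tag{16}
$$

Then $B=N^{1/3+o(1)}$ and $L\sim(\sigma-\frac13)\log N$. Put $\bar\sigma=\min\{\sigma,1\}$.

Give an outcome of frequency $k\ge1$ the energy $u(k)=\max\{0,1-\log k/\log N\}$. The *spectrum* of a sample is the measure

$$
\hat\mu=\frac1N\sum_{s:\,k_s\ge1}k_s\,\delta_{u(k_s)}
$$

on $[0,1]$. Its mean is $\hat H[s]/\log N$. Let $\omega$ be the law of $\min\{U,1\}$, where $U$ is uniform on $[\frac13,\sigma]$. A flat spectrum puts equal numbers of observations in equal ranges of log-frequency, so $\omega$ is the macroscopic form of Zipf's law.

Write a probability measure as $\mu=\rho\,\omega+\mu_\perp$, with $\mu_\perp$ singular to $\omega$. Define its *width* by

$$
\mathcal W(\mu)=\int\rho^{1/3}\,d\omega.
$$

By Jensen's inequality $\mathcal W(\mu)\le1$, with equality only for $\mu=\omega$.

**Theorem 2.** *Assume (16), and consider an ordinal model with $\log|\Pi|=o(BL)$. Under $\bar P$, the spectrum satisfies a large deviation principle in the weak topology, with speed $\bar{\mathcal R}\sim\frac32BL$. The rate function is $1-\mathcal W(\mu)$ if $\mu$ is supported in $[0,\bar\sigma]$, and is infinite otherwise. In particular, $\hat\mu\to\omega$ in probability.*

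For $\sigma\le1$ and $\mu=\rho\,\omega$, the quantity $\frac32\log\mathcal W(\mu)$ equals, up to an additive constant, the differential Rényi entropy of order $1/3$ of the energy. In [7, 8], informative samples are defined by maximizing the *relevance*, which is the Shannon entropy of the frequency. Theorem 2 derives a principle of the same kind from the code, with a different entropy.

*Proof.* By (2), we may work with $\bar P_0$. We first show that, for any $t$ with $\log(1/t)\sim L$ and any continuous $g$ on $[0,1]$ with $\max g<\frac12$,

$$
\frac1{BL}\log\mathbb E_t\exp\left(BL\int g\,d\hat\mu\right)\longrightarrow\Lambda(g):=\int\left[(1-2g)^{-1/2}-1\right]d\omega. \tag{17}
$$

By (4) and the exponential formula, the left side equals

$$
\frac{L_t}{L}\;\mathbb E\left[\exp\left(\frac{w\,\langle g\rangle}{B(B-1)}\right)-1\right].
$$

Here the expectation is over one block drawn from the normalized intensity, and $\langle g\rangle$ is the average of $g(u(k))$ over its observations (zero if $w=0$).

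The length and load of this block are independent. We have $L_t\sim L$, and $\sum_{\ell\le e^{xL}}e^{-t\ell}/\ell\sim xL$ for $0<x<1$. So $\log\ell/L$ is asymptotically uniform on $[0,1]$.

Given $(\ell,w)$, the cell of a given observation has occupancy $1+\operatorname{Bin}(w-1,1/\ell)$. By the inequalities of Markov and Chebyshev, this is within a factor $\log N$ of its mean with probability $1-o(1)$, uniformly in $(\ell,w)$. Also $\log w/\log N\to2/3$ in probability. Therefore

$$
\langle g\rangle-g\!\left(\min\left\{1,\ \frac13+\frac{\log\ell}{\log N}\right\}\right)\longrightarrow0
$$

in probability. The exponent thus converges in law to $G^2g(u)$, where $u$ has law $\omega$ and is independent of $G$. Equation (11) supplies uniform integrability, and (17) follows.

Next, every probability measure $\mu$ on $[0,1]$ satisfies

$$
\sup_g\left\{\int g\,d\mu-\Lambda(g)\right\}=\tfrac32\,[1-\mathcal W(\mu)]. \tag{18}
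$$

Indeed, with $v=1-2g>0$, the expression in braces is $\frac32-\frac12\int v\,d\mu-\int v^{-1/2}d\omega$. The inequality $\frac12v\rho+v^{-1/2}\ge\frac32\rho^{1/3}$ bounds it by the right side of (18).

For the converse, let $v_j$ be $\rho^{-2/3}$ truncated to $[1/j,j]$, and reset it to $1/j$ on an $\omega$-null set carrying $\mu_\perp$. Then $\frac12v_j\rho+v_j^{-1/2}\le\frac12\rho+1$ almost everywhere, so dominated convergence gives equality as $j\to\infty$. Each $v_j$ can be approximated in $L^1(\mu+\omega)$ by continuous functions with values in $[1/j,j]$. This proves (18), which also shows that the rate function is lower semicontinuous.

Lemmas 1 and 2, together with (17), give

$$
\mathbb E_{\bar P_0}\exp\left(BL\int g\,d\hat\mu\right)\le e^{BL[\Lambda(g)+o(1)]}. \tag{19}
$$

By (18) and Markov's inequality, any $\mu$ with $1-\mathcal W(\mu)>a$ has a neighbourhood of probability at most $e^{-\bar{\mathcal R}(a+o(1))}$. Every sample also satisfies $\hat\mu((\sigma+\eta,1])\le SN^{-\sigma-\eta}\to0$ for each $\eta>0$. So any $\mu$ with mass above $\bar\sigma$ has a neighbourhood of probability zero for large $N$.

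The space of probability measures on $[0,1]$ is compact, and the upper bound for closed sets follows. The lower bound is proved in Appendix C. ∎

#### 2.2.1 Information on the Generative Process

The width also limits the Shannon information that a sample carries about its source.

**Corollary 2.** *Under the assumptions of Theorem 2, draw $p$ from any prior on the model, and then draw $\hat s$ from $p$. If the mean of $\hat\mu$ converges to $\mu$, the mutual information satisfies*

$$
I(p;\hat s)\le[\mathcal W(\mu)+o(1)]\,\bar{\mathcal R}.
$$

*Moreover, there are priors with $I(p;\hat s)\ge c'\bar{\mathcal R}$ for large $N$, where $c'>0$ is a constant.*

For $\sigma\le1$, information of the maximal order therefore requires a limiting mean spectrum with an absolutely continuous part. A pure power law with any exponent other than Zipf's concentrates its observations at one end of its range, so its limiting spectrum is a point mass.

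*Proof.* Let $Q$ be the law of $\hat s$. Since $p(\hat s)\le e^{\bar{\mathcal R}}\bar P(\hat s)$, we have $I(p;\hat s)\le\bar{\mathcal R}-D_{KL}(Q\|\bar P)$. The variational formula for relative entropy, with (2) and (19), gives

$$
D_{KL}(Q\|\bar P)\ge BL\left[\int g\,d\mu-\Lambda(g)+o(1)\right].
$$

The first claim follows from (18).

The second claim uses a standard hypercube construction. Put $B_0=\lfloor B\rfloor$ and $J=\lfloor\log_2(S/2B_0)\rfloor$. Along one ranking, form consecutive groups $i=0,\dots,2B_0J-1$. Group $i$ has $2^{\lfloor i/(2B_0)\rfloor}$ outcomes, each with probability proportional to $2^{-i/(2B_0)}$. The remaining outcomes have probability zero. For each pair of groups $(2j,2j+1)$, an independent fair bit decides whether their two levels are replaced by their average. This preserves the ranking and the total mass of each pair.

Each pair receives of order $B^2$ observations with probability tending to one. Its bit changes the conditional probability of its first group from $\frac12+\Theta(1/B)$ to $\frac12$. By the central limit theorem, the bit can be guessed with a constant advantage, so its mutual information with $\hat s$ is bounded below. The bits are independent, so $I(p;\hat s)$ is at least the sum of these $B_0J\asymp BL$ terms. ∎

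#### 2.2.2 Models with Too Many Rankings

**Proposition 1.** *Under (16), there is an ordinal model with $\log|\Pi|=N^{1/3+o(1)}$ whose NML puts all but $o(N)$ observations on $N^{1/3+o(1)}$ outcomes, in probability. Its spectrum does not converge to $\omega$.*

*Proof.* Let $K=\lceil\bar{\mathcal R}_0\log N\rceil$. Let $\Pi$ consist of the $K!$ rankings that permute the first $K$ outcomes and keep the others in place. Write $C(j)$ for the NML normalizing sum of the Dirichlet model with $K$ outcomes and $j$ observations. Our model contains that one, so $e^{\bar{\mathcal R}}\ge C(N)$.

Consider the samples with exactly $j$ observations among the first $K$ outcomes. Maximize the likelihood separately over the mass of these outcomes and over the two conditional distributions. Normalizing sums increase with the sample size and with the model, so these samples contribute at most $C(j)e^{\bar{\mathcal R}_0}$ to $e^{\bar{\mathcal R}}$.

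For $1\ll K\ll j$, it is known [20] that

$$
\log C(j)=\frac{K-1}2\log\frac jK+\frac K2+o(K).
$$

Hence the probability that $j\le(1-\varepsilon)N$ is at most $N\exp[\bar{\mathcal R}_0-\varepsilon K/2+o(K)]$, which tends to zero. It follows that $\hat\mu((\frac13+\eta,1])\to0$ in probability for each $\eta>0$. ∎

### 2.3 Lowering the Resolution Produces a Second Order Phase Transition

Following [8], tilt the code by the resolution:

$$
\bar P_\beta(\hat s)\propto\bar P(\hat s)\,e^{\beta N\hat H[s]}.
$$

For the Dirichlet model with fixed $S$, every frequency vector has probability $N^{-O(1)}$. The free energy per observation is then $\max\{0,\beta\log S\}$, and its first derivative already jumps at $\beta=0$. For ordinal models there is a continuous transition, which appears on the finer scale

$$
\beta=\frac{b\,\bar{\mathcal R}}{N\log N},\qquad b\in\mathbb R\text{ fixed}.
$$

**Theorem 3.** *Assume (16), and consider an ordinal model with $\log|\Pi|=o(B)$. Put*

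$$
b_c=-\frac13\left(\int u^{-3/2}\,d\omega\right)^{2/3}.
$$

*The free energy $\varphi(b)=\lim\bar{\mathcal R}^{-1}\log\mathbb E_{\bar P}\,e^{\beta N\hat H[s]}$ exists and is continuously differentiable. It is analytic for $b\ne b_c$, and $\varphi''$ has a finite nonzero jump at $b_c$. Under $\bar P_\beta$, in probability,*

$$
\frac{k_{(1)}}N\longrightarrow
\begin{cases}
0,& b\ge b_c,\\[2pt]
1-(b_c/b)^{3/2},& b<b_c.
\end{cases} \tag{20}
$$

*Proof.* We have $\beta N\hat H[s]=b\bar{\mathcal R}\int u\,d\hat\mu$. Theorem 2 and Varadhan's lemma [22] give

$$
\varphi(b)=\max_\mu\left\{b\int u\,d\mu+\mathcal W(\mu)-1\right\},
$$

where $\mu$ ranges over probability measures on $[0,\bar\sigma]$. When the maximizer is unique, $\hat\mu$ converges to it in probability under $\bar P_\beta$.

For $\zeta\ge\max\{0,b\bar\sigma\}$, the expression in braces equals

$$
\zeta-1+\int\left[\rho^{1/3}-(\zeta-bu)\rho\right]d\omega-\int(\zeta-bu)\,d\mu_\perp.
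$$

Pointwise maximization bounds this by

$$
F(b,\zeta)=\zeta-1+\frac23\int[3(\zeta-bu)]^{-1/2}\,d\omega.
$$

Equality holds exactly when $\rho=\rho_\zeta:=[3(\zeta-bu)]^{-3/2}$ and $\mu_\perp$ is carried by $\{u:bu=\zeta\}$. Note that $F_\zeta=1-\int\rho_\zeta\,d\omega$.

Let $b>b_c$. As $\zeta$ increases from $\max\{0,b\bar\sigma\}$, the mass $\int\rho_\zeta\,d\omega$ decreases from a value above one, possibly infinite, to zero. It equals one at a unique interior point $\zeta(b)$, which is analytic in $b$ by the implicit function theorem. The unique maximizer is $\rho_{\zeta(b)}\omega$, and $\varphi(b)=F(b,\zeta(b))$.

Let $b\le b_c$. Then $\int\rho_0\,d\omega=(b_c/b)^{3/2}\le1$. So $\varphi(b)=F(b,0)$, and the unique maximizer is

$$
\rho_0\,\omega+\left[1-(b_c/b)^{3/2}\right]\delta_0.
$$

Since $u\ge\frac13$ on the support of $\omega$, the function $F$ is analytic near $(b_c,0)$. At that point $F_\zeta=0$, $F_{\zeta\zeta}>0$ and $F_{b\zeta}<0$. Hence $\varphi'=F_b$ is continuous at $b_c$, and

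$$
\varphi''(b_c-)-\varphi''(b_c+)=\frac{F_{b\zeta}^2}{F_{\zeta\zeta}}>0.
$$

Let $N^*$ count the observations whose outcome has frequency at least $N^{5/6}$. Then $N^*/N=\hat\mu([0,\frac16])$ converges to the right side of (20). Also $k_{(1)}\le\max\{N^*,N^{5/6}\}$. This proves (20) for $b\ge b_c$, and its upper bound for $b<b_c$. Appendix D shows that $\bar P_\beta\{N^*-k_{(1)}\ge\varepsilon N\}\to0$ for all $b<0$ and $\varepsilon>0$, which completes the proof. ∎

The mechanism is that of Bose–Einstein condensation. The energies between $\frac13$ and $\bar\sigma$ can hold only a fraction $(b_c/b)^{3/2}$ of the sample, and the excess falls to energy zero.

## 3 Discussion

For ordinal models with few rankings, each of the three phenomena reported in [8] has an exact counterpart. The broad frequency distribution is Zipf's law. Typical samples maximize an entropy of their log-frequencies. Lowering the resolution causes a second order localization transition. Its critical value of $\beta$ is negative and of order $N^{-2/3}(\log N)^{-1/3}$, so it tends to the value zero proposed in [8].

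The width functional explains the exponent. A ranking singles out no scale of frequencies, and an octave that receives $x$ observations contributes of order $x^{1/3}$ to the complexity. Because this return is concave, the NML spreads its observations equally over the available octaves.

The results have limits. Some bound on the number of rankings is necessary, by Proposition 1. Parametric Gibbs models with complexity much smaller than $\bar{\mathcal R}_0$ have a large deficit, and we do not claim Zipf's law for them. Finally, Corollary 2 gives only a necessary condition for large mutual information. Whether the priors that maximize it have exactly the spectrum $\omega$ is not settled here.

## Appendix A. The Cost of Conditioning

We prove Lemma 2. Put $\delta=(L/B)^{1/4}$, which tends to zero by (5), and define $t$ by

$$
e^t-1=\frac{B}{(1-\delta)S}.
$$

Then $t\sim B/S$ and $L_t=\log[1+(1-\delta)S/B]=L-(1+o(1))\delta$. By (4) and (11),

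$$
\mathbb E_tX=(1-\delta)S,\qquad \operatorname{Var}_tX=B\sum_\ell\ell e^{-t\ell}=O(S^2/B),
$$

$$
\mathbb E_tY=N-(1+o(1))\delta B^3,\qquad \operatorname{Var}_tY=BL_t\,\mathbb E\,w^2=O(LB^5).
$$

Since $L/(B\delta^2)\to0$, Chebyshev's inequality shows that the event

$$
\mathcal E=\{(1-2\delta)S\le X<S,\quad N-2\delta B^3\le Y\le N\}
$$

has probability tending to one. Mecke's formula for adding a point to a Poisson process [23] gives

$$
S\,\mathbb P_t\{X=S,Y=N\}=\sum_{\ell,w}\ell\,\nu_{\ell w}\,\mathbb P_t\{X=S-\ell,\ Y=N-w\}\ge a_N\,e^{-2\delta tS-2\delta zB^3}\,\mathbb P_t(\mathcal E).
$$

The exponent is $O(\delta B)$, and $\log(S/a_N)=o(B)$. This proves the first claim. The second follows from (12) applied to the sure event, because $tS=B+o(B)$, $zN=\frac12BL+O(L)$ and $BL_t=BL+o(B)$. ∎

## Appendix B. The Mean Rank Plot

We prove (15). It suffices to treat an arbitrary sequence $k=k(N)\ge2$. After passing to a subsequence, assume $k/B^2\to\kappa\in[0,\infty]$.

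Couple $w\sim q$ with $G$ so that $w/B^2\to G^2$ in probability, independently of $(\Gamma_j)$. Put

$$
x=B^2G^2/\Gamma_k,\qquad x'=\Gamma_{w+1}/\Gamma_k.
$$

By (6) and (14), we must show that

$$
\frac{k}{B^2}\left[h_t(x')-h_{B/S}(x)\right] \tag{21}
$$

has mean tending to zero.

We first show that (21) tends to zero in probability. The variable $kx/B^2$ is tight, and $x'/x\to1$ by the law of large numbers. Since $tS/B\to1$,

$$
|h_t(x)-h_{B/S}(x)|\le x\,\sup_\ell|e^{-t\ell}-e^{-\ell B/S}|=o(1)\,x.
$$

Also $|h_t(x')-h_t(x)|\le|\lceil x'\rceil-\lceil x\rceil|$. There are three cases.

- If $\kappa=0$, this is at most $|x'-x|+1$, which is $o(B^2/k)$ in probability.
- If $0<\kappa<\infty$, both $x$ and $x'$ tend to $G^2/\kappa$, which is almost surely not an integer. The ceilings agree with probability tending to one.
- If $\kappa=\infty$, both ceilings equal one with probability tending to one.

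It remains to check uniform integrability. The variables $k/\Gamma_k$, for $k\ge2$, are bounded in $L^{3/2}$. We have

$$
\frac{k\,h_{B/S}(x)}{B^2}\le G^2\frac{k}{\Gamma_k},\qquad 
\frac{k\,h_t(x')}{B^2}\le\mathbf 1_{\{w\ge k\}}\left(\frac{w}{B^2}+\frac{\Gamma_{w+1}-\Gamma_k}{B^2}\cdot\frac{k}{\Gamma_k}\right).
$$

Given $w\ge k$, the increment $\Gamma_{w+1}-\Gamma_k$ is independent of $\Gamma_k$ and has $L^2$ norm at most $w$. By (11), both right sides are bounded in $L^{3/2}$. ∎

## Appendix C. The Large Deviation Lower Bound

For a signed measure $\nu$, let $\|\nu\|$ be the supremum of $\int f\,d\nu$ over $1$-Lipschitz functions with $|f|\le1$. Fix a probability measure $\mu$ on $[0,\bar\sigma]$ and $\eta>0$. There is a measure

$$
\mu'=\rho'\omega+\sum_jc_j\delta_{u_j}
$$

of total mass less than one such that

$$
\|\mu'-\mu\|\le\eta,\qquad \mathcal W':=\int(\rho')^{1/3}d\omega\ge\mathcal W(\mu)-\eta.
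$$

Here $\rho'$ is continuous and positive on $[0,1]$, the sum is finite, $c_j>0$, and $0<u_j<\frac13$.

To construct $\mu'$, approximate the part of $\mu$ on $[0,\frac13)$ by atoms. Approximate the rest of $\mu_\perp$ weakly by a density relative to $\omega$, which can only increase the width. Then approximate the total density in $L^1(\omega)$ by a positive continuous function, and multiply the result by a constant slightly below one.

*Tilting the gas.* Take $t=B\sqrt L/S$ and $g=\frac12[1-(\rho')^{-2/3}]$. Let $\mathbb Q$ be $\mathbb P_t$ tilted by $\exp(BL\int g\,d\hat\mu)$. For continuous $f$, the derivative of $\Lambda(g+\theta f)$ at $\theta=0$ is $\int f\rho'\,d\omega$. So (17) and Chernoff's bound give $\hat\mu\to\rho'\omega$ in $\mathbb Q$-probability.

Under $\mathbb Q$ the gas is again Poisson. For large $N$, its intensity is at most $e^{\gamma V}$ times the original one, for some fixed $\gamma<\frac12$. By (11), $\mathbb E_{\mathbb Q}X=O(B/t)=o(S)$. Hence, for some $\eta_N\to0$, the event

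$$
\mathcal E=\{X\le S/2,\quad\|\hat\mu-\rho'\omega\|\le\eta_N\}
$$

has $\mathbb Q$-probability tending to one. Put $\alpha=\int\rho'\,d\omega$. Since $\int g\rho'\,d\omega=\frac12(\alpha-\mathcal W')$ and $\Lambda(g)=\mathcal W'-1$, undoing the tilt gives

$$
\mathbb P_t(\mathcal E)\ge\exp\left\{-BL\left[\tfrac12\alpha+1-\tfrac32\mathcal W'+o(1)\right]\right\}. \tag{22}
$$

*Completing the sample.* To a configuration in $\mathcal E$, add $\lfloor c_jN^{u_j}\rfloor$ blocks of length one and load $\lfloor N^{1-u_j}\rfloor$, for each $j$. The spectrum is now $\mu'+o(1)$, so $X<S$ and $Y<N$ for large $N$. Add one more block that brings the totals to $S$ and $N$. Its load is at most $(\eta+o(1))N$. Whatever its occupancies, the result lies in

$$
\mathcal F=\{X=S,\ Y=N,\ \|\hat\mu-\mu\|\le3\eta\}.
$$

The number $A$ of added blocks is deterministic, and $A=O(N^{1/3-\eta'})$ for some $\eta'>0$. A configuration in $\mathcal F$ has at most $S$ blocks, and hence at most $S^A$ ordered $A$-tuples of blocks. The multivariate Mecke formula [23] gives

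$$
S^A\,\mathbb P_t(\mathcal F)\ge\mathbb P_t(\mathcal E)\;a_N^A\,S^{-1}\,e^{-tS}\,e^{-zN(1-\alpha+o(1))}.
$$

Now $(A+1)\log(S/a_N)+tS=o(BL)$ and $zN\sim\frac12BL$. Using (22) and Lemma 1,

$$
\bar P_0\{\|\hat\mu-\mu\|\le3\eta\}\ge\mathbb P_t(\mathcal F)\ge\exp\left\{-\tfrac32BL\,[1-\mathcal W(\mu)+\eta+o(1)]\right\}.
$$

Since $\eta$ is arbitrary, this is the required lower bound. ∎

## Appendix D. The Condensate Occupies One Outcome

Let $b<0$ and $\varepsilon>0$. We first treat a single ranking, using the block configurations with weights (13), tilted by $e^{\beta N\hat H[s]}$.

Call a block *large* if its load is at least $N^{5/6}$, and *small* otherwise. There are at most $N^{1/6}$ large blocks. Let $\ell^*$ and $w^*$ be their total length and load. Then $w^*\ge N^*$, so it suffices to bound the probability that $w^*-k_{(1)}\ge\varepsilon N$.

On this event, replace the large blocks by one block $(1,w^*)$ and, if $\ell^*>1$, one empty block $(\ell^*-1,0)$. The quantity $N\hat H[s]$ decreases by

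$$
\sum_{s\text{ in large blocks}}k_s\log\frac{w^*}{k_s}\ \ge\ w^*\log\frac{w^*}{k_{(1)}}\ \ge\ w^*-k_{(1)}\ \ge\ \varepsilon N.
$$

Fix the small blocks and their occupancies. This fixes $\ell^*$, $w^*$ and the new configuration. Three bounds then compare the untilted weights.

- The factors contributed to (13) by all possible collections of large blocks sum to at most $(1+SN)^{N^{1/6}}$, since each is at most one.
- The replacement blocks multiply the weight of the small blocks by at least $a_N/S^2$.
- Each new configuration arises from at most $S$ configurations of small blocks, one for each value of $\ell^*$.

The tilted probability of the event is therefore at most

$$
S^3a_N^{-1}(1+SN)^{N^{1/6}}e^{-\varepsilon|\beta|N}=e^{-\varepsilon|\beta|N+o(B)}.
$$

By (2), passing to the ordinal model multiplies the tilted probability of the symmetric event $\{N^*-k_{(1)}\ge\varepsilon N\}$ by at most $|\Pi|^2=e^{o(B)}$. Since $|\beta|N\sim\frac32|b|(\sigma-\frac13)B$, this probability tends to zero. ∎
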